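# Convexity in One-Hidden-Layer Networks: beyond ReLU?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input Convex Neural Networks (ICNNs) are the usual tool for learning convex functions. Gagneux, Massias, Soubies and Gribonval proved that they lose nothing with one hidden layer: every convex one-hidden-layer ReLU network is an ICNN of the same width. We determine for which activations such a statement holds on the cube $[-1,1]^d$. Among piecewise smooth activations of at most quadratic growth, it holds, up to a constant factor in width, for those that are quadratic plus piecewise affine. For all the others, including softplus, ELU, GELU, tanh and squared ReLU, it fails exponentially. We construct a convex, 1-Lipschitz, one-hidden-layer network of polynomial width that no ICNN with fewer than $\exp(\Omega(d^{1/12}))$ neurons approximates within error 1, whatever its depth, weights and activations. Finally, unless the polynomial hierarchy collapses, no efficiently computable family of convex functions approximates all convex one-hidden-layer networks with such an activation at polynomial cost.

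## 1 Introduction

Learned convex functions serve as priors in imaging and as potentials in optimal transport. They are usually implemented by ICNNs [3], which obtain convexity from non-negative weights. When the gradient of the network is the object of interest, ReLU is often replaced by a smooth activation such as softplus [11].

What does the sign constraint cost? Gagneux et al. [8] gave a convex ReLU network with two hidden layers that no ICNN of the same architecture implements. Stronger separations followed. For every $k$, some two-hidden-layer ReLU network of size $O(k^2)$ is convex but is not an ICNN of depth $k$ [4]. Extension complexity bounds the size of ReLU and maxout ICNNs from below [10], and some convex functions with polynomial-size deep ReLU networks have exponential extension complexity [5, 13].

All these examples use at least two hidden layers. For ReLU this is unavoidable, since convex one-hidden-layer networks are ICNNs [8, Proposition 4.9]. This raises a question:

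> *Is it the single hidden layer, or the ReLU, that makes ICNNs sufficient?*

We show that it is the ReLU. For softplus and the other curved activations defined below, a single hidden layer with unconstrained signs can be exponentially more efficient than ICNNs of any depth (Theorem 2.3). The lower bound allows every neuron of the ICNN its own convex activation. It also covers max-pooling and the norm units used in conic extensions of ICNNs [14].

We then show that, under a standard complexity assumption, no other convex architecture closes the gap (Theorem 2.5). The obstruction is already present for convex polynomials of constant degree. Recognizing convex polynomials on a box is known to be NP-hard [2]. That fact concerns a given formula, and does not exclude a nearby function whose convexity is easy to certify. Theorem 2.5 excludes this.

Section 2 defines the models and states the results. Section 3 treats ReLU-like activations, Section 4 proves the lower bound for ICNNs, and Section 5 proves the one for general architectures. Section 6 discusses convexity on all of $\mathbb R^d$.

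## 2 Convex one-hidden-layer networks

We study convexity on $\Omega_d=[-1,1]^d$, as in the numerical test of [8, Section 8]. Approximation errors are uniform on $\Omega_d$.

### 2.1 Activations and ICNNs

An *activation* is a continuous function $\sigma:\mathbb R\to\mathbb R$ made of finitely many *pieces*, each the restriction to an interval of a $C^\infty$ function on $\mathbb R$. A *$\sigma$-network* of width $m$ is a function
$$f(x)=\sum_{\nu=1}^m w_\nu\,\sigma(\langle a_\nu,x\rangle+b_\nu)+\langle v,x\rangle+b,$$
with no sign constraint.

**Definition 2.1 (Two kinds of activations).** An activation is *ReLU-like* if it is the sum of a polynomial of degree at most 2 and a piecewise affine function. It is *curved* if it is not the sum of any polynomial and a piecewise affine function.

If $|\sigma(t)|=O(1+t^2)$, then exactly one of the two cases holds. Leaky ReLU and hard tanh are ReLU-like. Softplus, ELU, GELU, SiLU, tanh and squared ReLU are curved.

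We use a broad definition of ICNNs, which strengthens the lower bound.

**Definition 2.2 (ICNN).** An ICNN with $N$ neurons computes, for $\nu=1,\dots,N$,
$$y_\nu(x)=\varphi_\nu\big(z_{\nu,1}(x),z_{\nu,2}(x)\big).$$
Here $\varphi_\nu:\mathbb R^2\to\mathbb R$ is convex and non-decreasing in each argument. Each $z_{\nu,i}$ is an affine function of $x$ plus a non-negative combination of $y_1,\dots,y_{\nu-1}$. The output is an affine function of $x$ plus a non-negative combination of all the $y_\nu$.

Depth and weights are unrestricted. A maximum, log-sum-exp or Euclidean norm with $r$ arguments costs $O(r)$ neurons.

### 2.2 Limits of ICNNs

**Theorem 2.3 (Dichotomy for one hidden layer).**

1. *Let $\sigma$ be ReLU-like with $K$ breakpoints. Every $\sigma$-network of width $m$ that is convex on $\Omega_d$ coincides there with a one-hidden-layer ICNN with at most $(K+2)m$ neurons.*
2. *Let $\sigma$ be curved. For every large enough square $d$, there is a $\sigma$-network $f$, convex and 1-Lipschitz on $\Omega_d$ for the Euclidean norm, such that every ICNN within error 1 of $f$ has at least*
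$$d^{-3/2}\exp\big(d^{1/12}/17\big)$$
*neurons. The width and the parameters of $f$ are bounded by a polynomial in $d$. The width is $O(d^2)$ if some piece of $\sigma$ is not a polynomial.*

### 2.3 Limits of any convex architecture

**Definition 2.4 (Efficient convex architecture).** An *efficient convex architecture* assigns to each dimension $d$ and binary string $w$ a convex function $g_w:\Omega_d\to\mathbb R$. We require that polynomial-size Boolean circuits compute $g_w(x)$ within $1/100$ from $w$ and a rational point $x$.

This includes ICNNs with rational weights and efficiently computable activations. It also includes any efficiently computable model that comes with a convexity certificate checkable in polynomial time, such as a sum-of-squares identity: put the certificate in $w$, and set $g_w=0$ when it is invalid.

**Theorem 2.5 (No efficient replacement for ICNNs).** *Let $\sigma$ be curved. Suppose that an efficient convex architecture and a polynomial $q$ have the following property. Every $\sigma$-network that is convex on $\Omega_d$, with dimension, width and parameters at most $m$ in absolute value, is within $1/3$ of some $g_w$ with $|w|\le q(m)$. Then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

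*The same conclusion holds if the architecture approximates within $1/3$, with $|w|\le q(d)$, all convex polynomials on $\Omega_d$ whose degree and coefficient $\ell_1$-norm are at most a certain absolute constant.*

The inclusion $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ would collapse the polynomial hierarchy [19].

## 3 The ReLU-like case

The first part of the dichotomy is a small extension of [8, Section 4].

*Proof of Theorem 2.3(1).* Write
$$f=Q+\sum_\nu c_\nu\operatorname{ReLU}(\ell_\nu),$$
with at most $Km$ affine functions $\ell_\nu$ and a quadratic polynomial $Q$ whose Hessian has rank at most $m$. Merge the terms that share a hyperplane, using $\operatorname{ReLU}(-t)=\operatorname{ReLU}(t)-t$. Absorb into $Q$ the terms that are affine on $\Omega_d$.

Off the hyperplanes, $f$ and $Q$ have the same Hessian, so $Q$ is convex. Each remaining hyperplane contains an interior point of $\Omega_d$ that lies on no other. There the gradient of $f$ jumps by $c_\nu\nabla\ell_\nu$, so convexity gives $c_\nu\ge0$.

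Finally, $Q$ is an affine function plus at most $m$ squares of linear forms, and $t^2=\operatorname{ReLU}(t)^2+\operatorname{ReLU}(-t)^2$. ∎

The proof works because each neuron can be observed alone, at its kink. Curved neurons overlap, so a negative one can be compensated by others.

## 4 The curved case

### 4.1 From convex polynomials to convex networks

The next lemma is a quantitative version of classical arguments for universal approximation [17]. Its proof is in Appendix A.

**Lemma 4.1.** *Let $\sigma$ be curved and $j\ge1$. For $0<\eta\le1$ there is a univariate $\sigma$-network $\psi$, of class $C^1$ and piecewise $C^2$ on $[-1,1]$, such that $\psi(t)-t^j$ and its first two derivatives are bounded by $\eta$ on $[-1,1]$. Its width and parameters are at most $C\eta^{-C}$, with $C=C(\sigma,j)$. Width $j+1$ suffices if some piece of $\sigma$ is not a polynomial.*

**Proposition 4.2 (Convex polynomials are nearly convex networks).** *Fix a curved $\sigma$ and a degree $D$. Let $F$ be a polynomial of degree at most $D$ that is convex on $\Omega_d$, with $T$ monomials and coefficient $\ell_1$-norm at most $\Lambda$, where $\Lambda\ge1$. For $0<\varepsilon\le1$ there is a $\sigma$-network $f$, convex on $\Omega_d$, with*
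$$|f-F|\le\varepsilon\quad\text{and}\quad\|\nabla f-\nabla F\|_2\le\varepsilon\qquad\text{on }\Omega_d.$$
*Its width and parameters are polynomial in $d\Lambda/\varepsilon$. The width is $O(T+d)$ if some piece of $\sigma$ is not a polynomial.*

*Proof.* Put $\tilde F=F+\varepsilon\|x\|_2^2/(4d)$. Its Hessian is at least $\varepsilon/(2d)$ times the identity on $\Omega_d$. The polarization identity
$$x_{i_1}\cdots x_{i_j}=\frac{j^j}{2^jj!}\sum_{s\in\{\pm1\}^j}s_1\cdots s_j\Big(\frac{s_1x_{i_1}+\dots+s_jx_{i_j}}{j}\Big)^j$$
writes $\tilde F$ as a constant plus $O(T+d)$ terms $c_t\langle a_t,x\rangle^{j_t}$, with $\|a_t\|_1\le1$ and $\sum_t|c_t|\le C_D\Lambda$.

Replace each power by the network of Lemma 4.1, with $\eta=\varepsilon/(2dC_D\Lambda)$. This changes the value, the gradient, and every second derivative in a unit direction by at most $\varepsilon/(2d)$. The two estimates follow. Along any segment of $\Omega_d$, the resulting function is $C^1$ and piecewise $C^2$ with non-negative second derivative. It is therefore convex. ∎

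We apply this to a single quartic. Identify $\Omega_{n^2}$ with the $n\times n$ matrices with entries in $[-1,1]$, and let
$$F(X)=\frac{\|XX^\top\|_F^2}{5n^3}.\tag{1}$$
This is a multiple of the fourth power of the Schatten 4-norm, so it is convex. On the cube $\|X\|_F\le n$, hence
$$0\le F\le n/5,\qquad \|\nabla F(X)\|_F=\frac{4\|XX^\top X\|_F}{5n^3}\le\frac45 .$$
It has at most $n^4$ monomials, and its coefficient $\ell_1$-norm is $n/5$.

### 4.2 Decomposition along the neurons

**Lemma 4.3.** *Let $g$ be an ICNN with $N$ neurons. There are vectors $\xi(x')$ and non-negative kernels $M_\nu$ such that*
$$g(x)-g(x')-\langle\xi(x'),x-x'\rangle=\sum_{\nu=1}^NM_\nu(x,x').\tag{2}$$
*For each $\nu$, the functions $M_\nu(\cdot,x')$ lie in a space of dimension at most 4 that does not depend on $x'$.*

*Proof.* Fix $x'$. Choose a subgradient $\gamma_\nu$ of $\varphi_\nu$ at $z_\nu(x')$. Its two entries are non-negative, and
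$$e_\nu(x):=y_\nu(x)-y_\nu(x')-\langle\gamma_\nu,z_\nu(x)-z_\nu(x')\rangle\ge0 .$$
Thus $y_\nu(x)-y_\nu(x')$ equals $e_\nu(x)$, plus a non-negative combination of the earlier differences, plus a linear function of $x-x'$. By induction,
$$g(x)-g(x')=\sum_\nu c_\nu e_\nu(x)+\langle\xi,x-x'\rangle,\qquad c_\nu\ge0,$$
where $c_\nu$ and $\xi$ depend only on $x'$. Take $M_\nu(\cdot,x')=c_\nu e_\nu$, which lies in the span of $1,y_\nu,z_{\nu,1},z_{\nu,2}$. ∎

For a ReLU ICNN, $c_\nu$ is the quantity $\langle a^{\nu\to},\Phi^{\nu\to}\rangle$ that appears in the convexity conditions of [8]. Equation (2) plays the role of the slack factorization of [18, 10].

### 4.3 Each neuron contributes little

Let $A$ be uniform in $\{\pm1\}^{n\times n}$. Independently, let $B=uv^\top$ with $u,v$ independent and uniform in $\{\pm1\}^n$. For $\lambda>0$ define the signed average
$$\mathcal L(M)=\mathbb E\big[(1+\lambda\langle A,B\rangle)\,M(A,B)\big].$$
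We show that $\mathcal L$ is almost non-negative on non-negative matrices of rank at most 4. The use of hypercontractivity for this purpose follows Fawzi's lower bounds for polyhedral approximations of the semidefinite cone [7]; see also [6].

A polynomial $h$ of degree $j$ in independent uniform signs satisfies $\|h\|_p\le(p-1)^{j/2}\|h\|_2$ for $p\ge2$ [15, Theorem 9.21]. Hence
$$\|\langle A,W\rangle\|_p\le\sqrt p\,\|W\|_F,\qquad\|\langle B,W\rangle\|_p\le p\,\|W\|_F .$$
Suppose that $|\phi|\le H$, $\mathbb E|\phi|\le\mu$ and $\mu\ge He^{-p}$. Then $\|\phi\|_{p/(p-1)}\le\mu^{1-1/p}H^{1/p}\le e\mu$, and Hölder's inequality gives
$$\|\mathbb E[\phi A]\|_F\le e\sqrt p\,\mu,\qquad\|\mathbb E[\phi B]\|_F\le ep\,\mu.\tag{3}$$

**Lemma 4.4.** *Let $p\ge2$ and $30p^{3/2}\lambda\le1$. If the matrix $M(A,B)$ has rank at most 4 and entries in $[0,H]$, then $\mathcal L(M)\ge-n^2He^{-p}$.*

*Proof.* Put $\tau=He^{-p}$ and $w(B)=\mathbb E_AM(A,B)$. Since $|\langle A,B\rangle|\le n^2$, the columns with $w(B)<\tau$ contribute at least $-\lambda n^2\tau$ to $\mathcal L(M)$.

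Set these columns to zero. Call the resulting matrix $M'$ and its mean $\mu$. If $\mu<\tau$, then $\mathcal L(M')\ge-\lambda n^2\tau$, and we are done because $\lambda\le1/2$.

Assume $\mu\ge\tau$. The normalized non-zero columns $\rho_B=M'(\cdot,B)/w(B)$ have mean 1 and take values in $[0,e^p]$. They span a space of dimension $r\le4$. Choose among them a basis $\rho_1,\dots,\rho_r$ whose determinant has maximal absolute value. By Cramer's rule, every $\rho_B$ has coordinates in $[-1,1]$ in this basis. Therefore
$$M'(A,B)=\sum_{l=1}^r\rho_l(A)\phi_l(B),\qquad|\phi_l|\le H,\quad\mathbb E|\phi_l|\le\mu.$$
By independence and (3),
$$\big|\mathbb E[\langle A,B\rangle M']\big|=\Big|\sum_l\big\langle\mathbb E[\rho_lA],\mathbb E[\phi_lB]\big\rangle\Big|\le4e^2p^{3/2}\mu\le30p^{3/2}\mu .$$
Hence $\mathcal L(M')\ge0$. ∎

### 4.4 The lower bound

**Proposition 4.5.** *For large $n$, every ICNN $g$ within $1.1$ of the quartic (1) has at least $n^{-3}\exp(n^{1/6}/17)$ neurons.*

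*Proof.* Take $\lambda=(25/n)^{1/4}$ and $p=n^{1/6}/17$. For large $n$ the hypotheses of Lemma 4.4 on $p$ and $\lambda$ hold.

We have $\mathbb E\|AA^\top\|_F^2=2n^3-n^2$, so $\mathbb EF(A)\le2/5$. On the other hand, $F(\lambda B)=\lambda^4n/5=5$. Consequently
$$\mathbb Eg(A)-\mathbb Eg(\lambda B)\le-2.\tag{4}$$

Let $\Delta(A,B)$ be the left side of (2) at $x=A$ and $x'=\lambda B$. Since $\mathbb EA=\mathbb EB=0$ and $\mathbb E_A[(1+\lambda\langle A,B\rangle)A]=\lambda B$, the term containing $\xi$ averages to zero, and
$$\mathcal L(\Delta)=\mathbb Eg(A)-\mathbb Eg(\lambda B).\tag{5}$$

Next we bound $\Delta$. We have $|g|\le n/4$ on the cube. By (2), $\xi=\xi(\lambda B)$ is a subgradient of $g$ at $\lambda B$. Evaluating $g$ at $\lambda B+\frac12\operatorname{sign}\xi$, which lies in the cube, gives $\|\xi\|_1\le n$. Thus $\Delta\le n/2+3n/2=2n$.

Each $M_\nu(A,\lambda B)$ therefore lies in $[0,2n]$. Lemma 4.4 gives $\mathcal L(\Delta)\ge-2Nn^3e^{-p}$. With (4) and (5), this yields $N\ge e^p/n^3$. ∎

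*Proof of Theorem 2.3(2).* Apply Proposition 4.2 to (1) with $d=n^2$ and $\varepsilon=1/10$. The resulting network is convex and 1-Lipschitz. An ICNN within 1 of it is within $1.1$ of $F$, so Proposition 4.5 applies. ∎

**Remark 4.6 (ReLU networks that are almost convex).** Replace the fourth powers in the polarization of (1) by piecewise affine interpolants. For any $\varepsilon\le1/10$, this gives a one-hidden-layer *ReLU* network of width polynomial in $d/\varepsilon$ within $\varepsilon$ of $F$. By Proposition 4.5 it is at distance more than 1 from all small ICNNs. The one-hidden-layer theorem of [8] thus depends on exact convexity.

## 5 General convex architectures

We associate to a graph a polynomial of constant degree, equal to 0 on one family of points and to 1 on another. If the graph is far from 3-colorable, the polynomial is convex. If the graph is 3-colorable, no convex function separates the two families. A convex approximation of the polynomial then certifies that the graph is not 3-colorable.

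We use the following consequence of the PCP theorem.

**Fact 5.1 (Petrank [16]).** *There is $\delta\in(0,1)$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\delta$ of the edges monochromatic.*

We call the latter graphs *far*. In this section we work on $[0,1]^d$. The affine change of variables to $\Omega_d$ increases neither degrees nor coefficient $\ell_1$-norms.

### 5.1 Two families of points

Let $G=(V,E)$ have $n$ vertices, none of them isolated. Orient its edges arbitrarily. The symbol $\mathbb E_e$ denotes the uniform average over edges. The symbols $\mathbb E_i$ and $\mathbb E_j$ denote averages over vertices with weights proportional to their degrees. Colors are elements of the field $\mathbb F_3$.

A point $x\in[0,1]^d$ consists of the blocks
$$p_i\in[0,1]^{\mathbb F_3}\ (i\in V),\qquad y_{ij}\in[0,1]^{\mathbb F_3^2}\ (i,j\in V),\qquad z_e\in[0,1]^{\mathbb F_3^2}\ (e\in E).$$
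We view each block as a measure. The point is *consistent* if:

- each $p_i$ is a probability measure;
- each $y_{ij}$ has first marginal $p_i$;
- for each edge $e=(j,j')$, the block $z_e$ has marginals $p_j$ and $p_{j'}$.

Let $L_{\beta,t}=\{(\alpha,\beta\alpha+t):\alpha\in\mathbb F_3\}$ be the line of slope $\beta$ and intercept $t$. Let $W_{\beta,\beta'}$ be the set of the six pairs $(\alpha,\alpha')$ with $\alpha-\beta\ne\alpha'-\beta'$.

A *seed* is an element of $\mathbb F_3^V\times\mathbb F_3^{V\times V}$. Seeds index two families of consistent points:

| | $p_i$ | $y_{ij}$ | $z_{(j,j')}$ |
|---|---|---|---|
| $X^0(a,r)$ | Dirac at $a_i$ | Dirac at $(a_i,r_{ij})$ | Dirac at $(a_j,a_{j'})$ |
| $X^1(b,t)$ | uniform | uniform on $L_{b_j,t_{ij}}$ | uniform on $W_{b_j,b_{j'}}$ |

The next lemma uses the random permutation of colors from the zero-knowledge proof of [9].

**Lemma 5.2.** *If $G$ is 3-colorable, there are bijections $\pi_1,\dots,\pi_6$ of the set of seeds such that $X^1(\omega)=\frac16\sum_lX^0(\pi_l\omega)$ for every seed $\omega$.*

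*Proof.* Let $\chi_1,\dots,\chi_6$ be the images of a proper coloring under the six permutations of $\mathbb F_3$. Define $\pi_l(b,t)=(a,r)$ by
$$a=b+\chi_l,\qquad r_{ij}=b_ja_i+t_{ij}.$$
This is a bijection. For uniform $l$, the color $a_i$ is uniform and $(a_i,r_{ij})$ is uniform on $L_{b_j,t_{ij}}$. On each edge, $(a_j,a_{j'})$ is uniform on $W_{b_j,b_{j'}}$. ∎

### 5.2 Three convex polynomials

Fix an integer $k$, to be chosen in terms of $\delta$. For $e=(j,j')$, define
$$C_j(\beta)=\mathbb E_i\sum_{t\in\mathbb F_3}y_{ij}(L_{\beta,t})^2,\qquad T_e(\beta,\beta')=\frac{C_j(\beta)+C_{j'}(\beta')+z_e(W_{\beta,\beta'})}3 .$$
Write $\mathrm m_1$ and $\mathrm m_2$ for the two marginals, and set
$$U=\mathbb E_e\sum_{\beta,\beta'}T_e(\beta,\beta')^k,\qquad S=\mathbb E_i\|p_i\|_2^2,$$
$$P=\mathbb E_i\big(p_i(\mathbb F_3)-1\big)^2+\mathbb E_i\mathbb E_j\|\mathrm m_1y_{ij}-p_i\|_2^2+\mathbb E_e\big(\|\mathrm m_1z_e-p_j\|_2^2+\|\mathrm m_2z_e-p_{j'}\|_2^2\big).$$
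The polynomials $U,S,P$ are convex and non-negative on $[0,1]^d$. Their degrees and coefficient $\ell_1$-norms are bounded in terms of $k$ alone. In particular, they take values in $[0,\Gamma]$ for some $\Gamma=\Gamma(k)$.

The triple $(U,S,P)$ is constant on each family, with values that do not depend on $G$.

- At $X^0(a,r)$, every $C_j(\beta)$ equals 1. The triple is $v_0=(6+3(2/3)^k,\,1,\,0)$.
- At $X^1(b,t)$, $C_j(\beta)$ equals 1 if $\beta=b_j$ and $1/3$ otherwise. The mass $z_e(W_{\beta,\beta'})$ equals 1 if $\beta-b_j=\beta'-b_{j'}$ and $1/2$ otherwise. The triple is $v_1=(U_1,\,1/3,\,0)$ for a constant $U_1\ge1$.

For a far graph, one cannot move from one family to the other while keeping $U$ large and $P$ small.

**Lemma 5.3 (A forbidden region).** *There are $k$ and $P_0>0$, depending only on $\delta$, such that for every far graph the triple $(U,S,P)$ avoids the open set*
$$\mathcal O=\{U>1-\delta/8,\quad 1-\delta/5<S<1-\delta/8,\quad P<P_0\}.$$

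*Proof.* **Consistent points.** Let $x$ be consistent, with $\mu:=1-S(x)\in[\delta/10,\delta/4]$. All $C_j(\beta)$ and $T_e(\beta,\beta')$ then lie in $[0,1]$.

Draw two independent points from $y_{ij}$. The sum $\sum_ty_{ij}(L_{\beta,t})^2$ is the probability that they lie on a common line of slope $\beta$. If this event occurs for two different slopes, the points coincide, which has probability at most $\|p_i\|_2^2$. Averaging over $i$ gives
$$C_j(\beta)+C_j(\beta')\le1+S=2-\mu\qquad(\beta\ne\beta').$$
Let $b_j$ maximize $C_j$. Then $C_j(\beta)\le1-\mu/2$ for $\beta\ne b_j$. Hence $T_e(\beta,\beta')\le1-\mu/6$ for the eight pairs $(\beta,\beta')\ne(b_j,b_{j'})$.

Let $a_i$ maximize $p_i$, and put $\epsilon_i=1-p_i(a_i)$. Since $\|p_i\|_2^2\le p_i(a_i)$, we have $\mathbb E_i\epsilon_i\le\mu$. The coloring $a-b$ leaves at least a fraction $\delta$ of the edges monochromatic. On such an edge, the pair $(a_j,a_{j'})$ lies outside $W_{b_j,b_{j'}}$ and has $z_e$-mass at least $1-\epsilon_j-\epsilon_{j'}$. Therefore
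$$\mathbb E_e\,z_e(W_{b_j,b_{j'}})\le1-\delta+2\mu\le1-\delta/2.$$
Using $T_e^k\le T_e$ for the pair $(b_j,b_{j'})$, we obtain
$$U(x)\le1-\delta/6+8(1-\delta/60)^k\le1-\delta/7\tag{6}$$
once $k$ is large enough. Fix such a $k$.

**General points.** Hoffman's lemma [12] states that the distance from a point to the solution set of a feasible system of linear inequalities is at most a constant times the violation of the system. The constant depends only on the matrix.

Apply it first to move each $p_i$ to a probability measure $\bar p_i$. Then apply it to move each $y_{ij}$ and $z_e$ to a non-negative block with the marginals prescribed by $\bar p$. These systems are feasible, by taking product measures, and their matrices are fixed. Averaging and using Cauchy–Schwarz, we obtain a consistent point $\bar x$ with
$$\mathbb E_i\|p_i-\bar p_i\|_1+\mathbb E_i\mathbb E_j\|y_{ij}-\bar y_{ij}\|_1+\mathbb E_e\|z_e-\bar z_e\|_1\le C\sqrt{P(x)},$$
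where $C$ is absolute. Here we used that a random endpoint of a uniform edge has the law defining $\mathbb E_i$.

On the cube, $U$ and $S$ are Lipschitz for the norm on the left, with constants depending only on $k$. Choose $P_0$ so that $P(x)<P_0$ forces both to change by at most $\delta/60$ between $x$ and $\bar x$. If moreover $1-S(x)\in(\delta/8,\delta/5)$, then (6) applies to $\bar x$. It gives $U(x)\le1-\delta/7+\delta/60\le1-\delta/8$. ∎

### 5.3 A convex polynomial that separates the families

The forbidden region lets us switch off the contribution of $U$ near the points $X^0$ without losing convexity. Let $Z=[0,\Gamma]^3\setminus\mathcal O$. This compact set contains $v_0$ and $v_1$, and does not depend on $G$.

**Lemma 5.4.** *There is a polynomial $\Psi$ in three variables with $\Psi(v_0)=0$ and $\Psi(v_1)=1$ such that, at every point of $Z$, its partial derivatives are non-negative and its Hessian is positive semidefinite.*

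*Proof.* Define on $\mathbb R^3$
$$\Theta(U,S,P)=\max\Big\{\frac{\Gamma+1}{P_0}P,\ \ \operatorname{ReLU}(U-1+\delta/10)\cdot\mathbf 1_{S<1-\delta/6}\Big\}.$$
We claim that near each point of $Z$, the function $\Theta$ is convex and non-decreasing in each variable. This is clear when $S\ne1-\delta/6$. A point of $Z$ with $S=1-\delta/6$ satisfies $P\ge P_0$ or $U\le1-\delta/8$. In the first case the first term of the maximum dominates nearby. In the second case the second term vanishes nearby. This proves the claim.

By compactness, the claim holds on balls of one fixed radius centered on $Z$. Convolve $\Theta$ with a mollifier of smaller support. The result is smooth and has the required derivative signs on $Z$. Add a small multiple of $e^U+e^S+e^P$ to make these conditions strict. Then approximate by a polynomial in $C^2([0,\Gamma]^3)$, closely enough to preserve them.

Since $\Theta(v_0)=0$ and $\Theta(v_1)\ge\delta/10$, we can keep the value at $v_1$ larger than the value at $v_0$. An increasing affine rescaling gives $\Psi$. ∎

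Set $F_G=\Psi(U,S,P)$. Its degree and coefficient $\ell_1$-norm are bounded by an absolute constant. It equals 0 at all points $X^0$ and 1 at all points $X^1$.

If $G$ is far, then $(U,S,P)$ takes its values in $Z$ by Lemma 5.3. With $J$ the Jacobian of this map,
$$\nabla^2F_G=J^\top(\nabla^2\Psi)J+\partial_U\Psi\,\nabla^2U+\partial_S\Psi\,\nabla^2S+\partial_P\Psi\,\nabla^2P\succeq0 .$$
So $F_G$ is convex on the cube.

### 5.4 From approximations to certificates

*Proof of Theorem 2.5.* Let $G$ be far. Under the second hypothesis of the theorem, $F_G$ itself is approximated by the architecture. Under the first, apply Proposition 4.2 to $F_G$ with $\varepsilon=1/100$. In both cases there is a string $w$ of length at most a polynomial $\ell(n)$ with $|g_w-F_G|\le1/3+1/100$.

Say that a seed $\omega$ *passes* for $(G,w)$ if the computed value of $g_w$ is below $0.45$ at $X^0(\omega)$ and above $0.55$ at $X^1(\omega)$. For a far graph and the string above, every seed passes.

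Now let $G$ be 3-colorable and let $w$ be any string. If $\omega,\pi_1\omega,\dots,\pi_6\omega$ all passed, we would have
$$g_w(X^1(\omega))>\tfrac12>\tfrac16\sum_lg_w(X^0(\pi_l\omega)),$$
contradicting Lemma 5.2 and the convexity of $g_w$. Since the $\pi_l$ are bijections, at least one seventh of the seeds fail.

We finish with Adleman's argument [1]. There are fewer than $2^{n^2+\ell(n)+1}$ pairs $(G,w)$ with $|w|\le\ell(n)$, and $(6/7)^5<1/2$. By a union bound, some list of $5(n^2+\ell(n)+1)$ seeds contains a failing seed for every such pair with $G$ 3-colorable. This list depends only on $n$.

Take the list and the evaluation circuits as advice. A nondeterministic machine guesses $w$ and accepts if all listed seeds pass. It accepts every far graph and no 3-colorable graph. By Fact 5.1, $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. ∎

## 6 Back to the whole space

So far convexity was required only on the cube. Whether the separation persists on $\mathbb R^d$ depends on the behavior of $\sigma$ at infinity.

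**Proposition 6.1.**

1. *For $\sigma=\operatorname{ReLU}^2$, the network in Theorem 2.3(2) can be chosen convex on $\mathbb R^d$.*
2. *Suppose that $\sigma$ is $C^2$ and that $\sigma''(t)\to0$ as $|t|\to\infty$, as for softplus. Then every $\sigma$-network of width $m$ that is convex on $\mathbb R^d$ is a one-hidden-layer ICNN, in the sense of Definition 2.2, with at most $2m$ neurons.*

*Proof.* (1) The quartic (1) is convex everywhere. After rescaling, Proposition 4.2 gives a network $f$ that is convex on $[-2,2]^d$ and approximates $F$ and $\nabla F$ within $1/10$ there. Since $0\le\sigma''\le2$, its second derivatives in unit directions are bounded on $\mathbb R^d$ by some $H$ polynomial in $d$.

The convex network
$$h(x)=\sum_{i\le j}\sum_{s,s'=\pm1}\sigma(sx_i+s'x_j-2)$$
vanishes on $\Omega_d$. If $|x_i|>2$, then for each $j$ the term whose signs match those of $x_i$ and $x_j$ is active. The second derivative of $h$ in a direction $v$ is then at least
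$$2v_i^2+2\sum_{j\ne i}(v_i\pm v_j)^2\ge\|v\|_2^2/d.$$
So $f+dHh$ is convex on $\mathbb R^d$ and equals $f$ on $\Omega_d$.

(2) Group parallel neurons to write $f$ as an affine function plus $\sum_lf_l(\langle a_l,x\rangle)$. Here the $a_l$ are pairwise non-parallel unit vectors, and each $f_l''$ vanishes at infinity.

Fix $l$ and $t$. Choose $v\perp a_l$ that is orthogonal to no other $a_{l'}$. As $s\to\infty$, the second derivative of $f$ in direction $a_l$ at $ta_l+sv$ tends to $f_l''(t)$. Hence $f_l$ is convex. Up to an affine term, it is the sum of a non-decreasing and a non-increasing convex function, and each of these costs one neuron. ∎

For softplus, therefore, requiring convexity far from the data has an exponential cost on the cube.

## 7 Conclusion

On a cube, the sufficiency of ICNNs for one hidden layer is a property of ReLU-like activations. With any curved activation, one unconstrained layer can implement convex functions that ICNNs of every depth need exponentially many neurons to approximate. Unless the polynomial hierarchy collapses, every other efficient convex architecture also has superpolynomial overhead.

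We do not know the optimal exponent in Theorem 2.3, nor the smallest degree for which the second part of Theorem 2.5 holds. Our proof gives a large constant degree. It would also be interesting to prove the latter result unconditionally for architectures based on semidefinite programming.

## Appendix A Proof of Lemma 4.1

Let $R$ be smooth near 0, with $R^{(j)}(0)\ne0$. By Taylor's formula, as $h\to0$,
$$h^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jlR(lht)=R^{(j)}(0)\,t^j+O(h)\quad\text{in }C^2([-1,1]).\tag{7}$$

**Some piece is not a polynomial.** Then $\sigma^{(j)}(t_0)\ne0$ at an interior point $t_0$ of that piece. Apply (7) to $R=\sigma(t_0+\cdot)$, with $h$ a small constant multiple of $\eta$, and divide by $R^{(j)}(0)$. This uses $j+1$ neurons.

**All pieces are polynomials.** Since $\sigma$ is curved, two adjacent pieces, meeting at some $t_0$, differ by $\sum_{i\ge1}c_i(t-t_0)^i$ with $c_i\ne0$ for some $i\ge2$. Put
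$$\tau(t)=\sigma(t_0+2t)-2\sigma(t_0+t).$$
On a small open interval $I$ around 0, the two pieces of $\tau$ differ by $\sum_ic_i(2^i-2)t^i$. This polynomial is non-zero and has no linear term. Hence $\tau$ is $C^1$ on $I$ and is not a polynomial there.

It follows that some $\phi\in C_c^\infty(I)$ satisfies $\int\tau\phi^{(j)}\ne0$. The function
$$R(t)=\int\tau(t+r)\phi(r)\,dr$$
is smooth, with $R^{(j)}(0)\ne0$.

For small $t$, the first two derivatives of $R$ are obtained by replacing $\tau$ with $\tau'$ and $\tau''$. All three integrands have uniformly bounded variation in $r$. A Riemann sum with $M$ nodes therefore approximates $R$, $R'$ and $R''$ within $O(1/M)$ near 0. This sum is a $\sigma$-network of width $2M$, of class $C^1$ and piecewise $C^2$ near 0.

Substitute it for $R$ in (7), with $M=\lceil h^{-j-1}\rceil$. The total error remains $O(h)$. Take $h$ a small constant multiple of $\eta$ and divide by $R^{(j)}(0)$. The width and the parameters are polynomial in $1/\eta$. ∎
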